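# Reweighted MCMC-ProxAdam: Optimal Sampling Complexity for Nonconvex Composite Maximum Likelihood with One Persistent Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonconvex composite optimization in $\mathbb R^l$ when the gradient is an expectation under a parameter-dependent distribution that is accessible only through MCMC. Given a spectral gap $\gamma$ and sub-exponential stochastic gradients, the existing guarantee for MCMC-ProxAdam needs order $\gamma^{-1}\varepsilon^{-4}$ Markov transitions to reach accuracy $\varepsilon$. It has a constant exponential in $l$, controls a $4/3$-moment, and assumes a warm start at every iterate.

For maximum likelihood in energy-based and latent-variable models, we show that a reweighted gradient estimator reduces the count to $\widetilde O(l\gamma^{-1}\varepsilon^{-3})$. No Lipschitz condition on the stochastic gradient or on the Markov kernel is needed. The method runs one persistent chain, needs a warm start only at the initial point, and controls the exact stationarity residual with high probability and in mean square. A lower bound for all randomized black-box algorithms shows that the joint dependence on $l$, $\gamma$ and $\varepsilon$ is optimal up to logarithms.

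## 1 Introduction

Consider the problem

$$\Phi^{\rm opt}:=\inf_{\theta\in\Theta}\{\Phi(\theta):=f(\theta)+h(\theta)\}.\tag{1}$$

Here $\Theta\subseteq\mathbb R^l$ is closed and convex, $\nabla f$ is $L$-Lipschitz on $\Theta$, and $h$ is closed, convex and finite on $\Theta$. We are given $\theta_0\in\Theta$ and $\Delta\ge\Phi(\theta_0)-\Phi^{\rm opt}$. The goal is to make the residual

$$\mathcal R(\theta):=\operatorname{dist}\big(0,\nabla f(\theta)+\partial(h+\iota_\Theta)(\theta)\big)$$

at most $\varepsilon$, where $\iota_\Theta$ is the convex indicator of $\Theta$. The gradient is an intractable integral

$$\nabla f(\theta)=\int G(\theta;z)\,\mu_\theta(dz),\tag{2}$$

and samples come from a Markov kernel $P_\theta$ with invariant law $\mu_\theta$. Typically $\mu_\theta$ is a Gibbs measure,

$$\mu_\theta(dz)=e^{\phi_\theta(z)}\pi(dz)/Z(\theta),\tag{3}$$

with computable $\phi$ and unknown $Z$. We call (1)–(3) a **likelihood problem** if, for a sign $\varsigma\in\{-1,1\}$,

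$$f=f_0+\varsigma\log Z,\qquad G(\theta;z)=\nabla f_0(\theta)+\varsigma\nabla_\theta\phi_\theta(z),\tag{4}$$

where $f_0$, $Z$ and $\theta\mapsto\phi_\theta(z)$ are continuously differentiable. Energy-based and graphical models have $\varsigma=1$, with $f_0$ the mean energy of the data. Latent-variable models have $\varsigma=-1$, with $\mu_\theta$ the posterior.

Our starting point is the MCMC-ProxAdam algorithm of Anonymous (2027), which is motivated by these applications. Theorem 2 of that paper bounds a $4/3$-moment of a gradient mapping evaluated at the momentum vector. With the best batch size, it requires order $\gamma^{-1}\varepsilon^{-4}$ transitions, with a constant exponential in $l$.

The exponent four also appears in other analyses with parameter-dependent chains (Karimi et al., 2019; Li et al., 2023), including the recent multilevel versions of AdaGrad and AMSGrad (Godichon-Baggioni et al., 2026). Variance reduction gives the exponent three when the sample gradients are Lipschitz, at least in mean square. This is known for independent data (Fang et al., 2018), for policy gradients with independent trajectories (Paczolay et al., 2026), and for a fixed Markov kernel (Peng, 2026). These results do not cover the hypotheses of Anonymous (2027). Table 1 gives a comparison.

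**Table 1.** Samples or transitions needed for accuracy $\varepsilon$, up to logarithms. The stationarity criteria differ between rows.

| Reference | Kernel | Main conditions | Count |
|---|---|---|---|
| Karimi et al. (2019) | varies with $\theta$ | $h=0$, Lipschitz Poisson solution | $\varepsilon^{-4}$ |
| Godichon-Baggioni et al. (2026) | varies with $\theta$ | $h=0$, bounded $G$ | $\varepsilon^{-4}$ |
| Peng (2026) | fixed | bounded and Lipschitz $G$ | $\tau_{\rm mix}^{5/2}\varepsilon^{-3}$ |
| Anonymous (2027) | varies with $\theta$ | (H1), (H2), warm start at every $\theta$ | $e^{O(l)}\gamma^{-1}\varepsilon^{-4}$ |
| Corollary 2 | varies with $\theta$ | as in the preceding row | $l\gamma^{-1}\varepsilon^{-4}$ |
| **Corollary 1** | varies with $\theta$ | (H1), (H2), (4), one warm start | $l\gamma^{-1}\varepsilon^{-3}$ |
| **Theorem 3** (lower bound) | varies with $\theta$ | as in the preceding row | $l\gamma^{-1}\varepsilon^{-3}$ |

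The improvement rests on one observation. In a likelihood problem, the gradient noise is the score of $\mu_\theta$ up to sign. A tail bound on the noise therefore limits how fast $\mu_\theta$ can change, so one pool of samples serves a ball whose radius does not depend on $\varepsilon$. Proximal Adam may take order $\varepsilon^{-2}$ steps, but it travels a distance of only $O(\varepsilon^{-1})$. Hence $O(\varepsilon^{-1})$ pools suffice.

Several of our tools are due to others.

- Reweighting one MCMC sample across parameters goes back to Geyer & Thompson (1992). Cuin et al. (2026) study a sequential Monte Carlo approach.
- Persistent chains appear in Younes (1999) and Tieleman (2008).
- We aggregate estimates by the directional median-of-means principle of Lugosi & Mendelson (2019), and handle dependence by the standard expander-walk argument (Hoory et al., 2006).
- Foster et al. (2019) study the distinction between samples and gradient evaluations in convex problems.

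Our contributions are the following.

- **Error bounds for a reused persistent chain.** We derive the overlap of nearby Gibbs measures from the sub-exponential assumption. We then control all adaptively chosen gradient estimates without any continuity of $\theta\mapsto P_\theta$ (Theorem 1).
- **A faster rate under a stronger criterion.** Likelihood problems need $\widetilde O(l\gamma^{-1}\varepsilon^{-3})$ transitions (Theorem 2 and Corollary 1). The number of gradient evaluations is $\widetilde O(l\varepsilon^{-4})$ and does not depend on $\gamma$. It falls to $\widetilde O(l\varepsilon^{-3})$ for smooth energies (Corollary 3).
- **A matching lower bound.** The transition count is optimal up to logarithms, for either sign in (4) (Theorem 3).

## 2 Reweighted MCMC-ProxAdam Algorithm

Write $\mathbb E_\theta$ for expectation under $\mu_\theta$. We use three assumptions.

- **(H1)** For every $\theta\in\Theta$, the kernel $P_\theta$ preserves $\mu_\theta$ and has norm at most $1-\gamma$ on the mean-zero functions in $L^2(\mu_\theta)$.
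- **(H2)** $\mathbb E_\theta\exp(|\langle G(\theta;z),u\rangle|/B)\le2$ for every $\theta\in\Theta$ and every unit vector $u$.
- **(H3)** The initial law $\nu$ satisfies $\|d\nu/d\mu_{\theta_0}-1\|_{L^2(\mu_{\theta_0})}\le\chi$.

Anonymous (2027) assumes (H1) and (H2), and uses (H3) with $\theta_0$ replaced by each iterate.

A Gibbs family has **overlap radius** $r>0$ if

$$\mathbb E_a\big[(d\mu_y/d\mu_a)^3\big]\le4\qquad\text{whenever }a,y\in\Theta\text{ and }\|y-a\|\le r.\tag{5}$$

Lemma 1 shows that likelihood problems satisfying (H2) have this property automatically.

**Parameters.** Fix $\varepsilon\in(0,B]$ and $\delta\in(0,1)$. Choose any Adam offset $\epsilon_0>0$ and any momentum parameters $\beta\in(0,1]$ and $\rho_t\in[0,1]$. Set

$$\kappa=1+\frac B{\epsilon_0},\qquad \alpha=\frac{\beta\epsilon_0}{4L},\qquad \eta=\frac{\varepsilon}{10\sqrt\kappa},\qquad s=\min\Big\{\frac r2,\frac\eta{2L}\Big\},$$

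$$T=1+\Big\lfloor\frac{50\kappa L\Delta}{\beta\varepsilon^2}\Big\rfloor,\qquad K=1+\Big\lfloor\frac{10\sqrt\kappa\Delta}{r\varepsilon}\Big\rfloor,\qquad \Lambda=\Big\lceil l\log\frac{18\sqrt l\,r}{s}+\log\frac{4K}\delta\Big\rceil,$$

$$M=200\Lambda,\qquad b=\lceil5\cdot10^7B^2/\eta^2\rceil,\qquad k=\lceil9/\gamma\rceil,\qquad n_b=\lceil2\Lambda/\gamma\rceil.$$

The numerical constants are not optimized.

**Grid.** For an *anchor* $a\in\Theta$, let $Q_a(\theta)=\Pi_\Theta(a+[\theta-a])$. Here $\Pi_\Theta$ is Euclidean projection, and $[\cdot]$ rounds each coordinate toward zero to a multiple of $s/\sqrt l$.

**Pool.** To draw a pool at $a$, continue the chain from its current state with kernel $P_a$ for $n_b$ steps. Starting with the state reached, record $Mb$ states spaced $k$ steps apart. Divide them into $M$ consecutive blocks $(z_{i1},\dots,z_{ib})$, and define

$$X_i(y)=\frac{\sum_{j=1}^b e^{\phi_y(z_{ij})-\phi_a(z_{ij})}\,G(y;z_{ij})}{\sum_{j=1}^b e^{\phi_y(z_{ij})-\phi_a(z_{ij})}}.$$

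**Aggregation.** A point $x$ is a *$\sigma$-center* of $X_1,\dots,X_M$ if, for every unit $u$, at most $M/100$ indices satisfy $|\langle X_i-x,u\rangle|>\sigma$. Let $\hat g(y)$ be the lexicographically first $(\eta/4)$-center of the $X_i(y)$, or zero if there is none, projected onto the ball of radius $B$ about the origin. We count transitions and evaluations of $(\phi,G)$, and not arithmetic. Hopkins et al. (2020) give polynomial-time algorithms for approximating such centers.

**Algorithm 1: Reweighted MCMC-ProxAdam**

1. Set $a=\theta_0$, $v_{-1}=0$ and $q_{-1}=0$. Start the chain from $\nu$, apply $P_a$ for $\lceil\gamma^{-1}\log(1+\chi)\rceil$ steps, and draw a pool.
2. For $t=0,\dots,T-1$, perform steps 3–7.
3. While $\|\theta_t-a\|>r$: if $K$ pools have been drawn, go to step 8. Otherwise replace $a$ by $Q_a\big(a+r\frac{\theta_t-a}{\|\theta_t-a\|}\big)$ and draw a new pool.
4. Set $g_t=\hat g(Q_a(\theta_t))$.
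5. Set $m_t=(1-\beta)m_{t-1}+\beta g_t$, except that $m_0=g_0$. Set $v_t=(1-\rho_t)v_{t-1}+\rho_tg_t^2$ and $D_t=\operatorname{Diag}(\sqrt{v_t}+\epsilon_0)$.
6. Set $\theta_{t+1}=\arg\min_{\theta\in\Theta}\{\langle m_t,\theta\rangle+h(\theta)+\frac1{2\alpha}\|\theta-\theta_t\|_{D_t}^2\}$.
7. Set $d_t=\theta_{t+1}-\theta_t$, $\mathcal G_t=-D_td_t/\alpha$, $q_t=(1-\beta)q_{t-1}+L\|d_t\|$ and $c_t=\|\mathcal G_t\|+q_t$. If $c_t\le\varepsilon/2$, go to step 8.
8. Output $\theta_{R+1}$, where $R$ minimizes $c_t$ over the completed iterations.

Steps 5 and 6 are the updates of MCMC-ProxAdam, and $\mathcal G_t$ is the gradient mapping analyzed by Anonymous (2027). The sampling scheme, the estimator and the output rule are different.

## 3 Analysis of the MCMC Error

We first treat a fixed anchor and a stationary chain, and then account for adaptivity. The proofs are in Appendix B.

### 3.1 Overlap and concentration at a fixed anchor

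**Lemma 1.** *A likelihood problem satisfying (H2) has overlap radius $r=1/(12B)$.*

**Lemma 2.** *Assume (H1), and let a pool at $a$ start from $\mu_a$. Let $A$ be a set of possible blocks with probability at most $p_0:=1/3000$. The probability that at least $\Lambda$ blocks lie in $A$ is at most $e^{-\Lambda}$.*

**Lemma 3.** *Assume (H1) and (H2), and let a pool at $a$ start from $\mu_a$. Fix $y\in\Theta$ with $\mathbb E_a(d\mu_y/d\mu_a)^3\le4$. Then*

$$\mathbb P\big(\|\hat g(y)-\nabla f(y)\|>\eta/2\big)\le2(3\sqrt l)^le^{-\Lambda}.$$

### 3.2 Persistence and the error of the gradient estimator

Given the full history, the law of the chain's state is a point mass, to which an $L^2$ mixing bound need not apply. We therefore condition only on two consecutive anchors. Each anchor has at most $\Gamma:=(6r/s)^l$ possible successors (Appendix A), and the burn-in pays for this choice.

Let $a_j$ be the $j$th anchor and $\zeta_j$ the first recorded state of its pool. For the analysis, if the algorithm stops early, we continue drawing pools at its last anchor until there are $K$.

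**Lemma 4.** *Assume (H1), (H3) and (5). For every $j\le K$,*

$$\delta_j:=\sum_a\big\|\mathbb P(a_j=a,\ \zeta_j\in\cdot)-\mathbb P(a_j=a)\mu_a\big\|_{\rm TV}\le j\,\Gamma e^{-2\Lambda}.$$

**Theorem 1.** *Assume (H1)–(H3) and (5). With probability at least $1-\delta$, every estimate computed by Algorithm 1 satisfies $\|g_t-\nabla f(\theta_t)\|\le\eta$.*

## 4 Convergence Analysis

The proofs for this section are in Appendix C. All implied constants are absolute.

**Theorem 2.** *Assume (H1)–(H3) and (5), and put $\mathcal E=\max\{\mathcal R(\theta_{R+1}),\|\mathcal G_R\|\}$. Then $\mathcal E\le\varepsilon$ with probability at least $1-\delta$, and $\mathcal E\le12\sqrt\kappa B$ always. In particular, $\delta=\varepsilon^2/(144\kappa B^2)$ gives $\mathbb E[\mathcal E^2]\le2\varepsilon^2$.*

*Algorithm 1 uses*

$$O\left(\frac{\kappa\Lambda B^2}{\gamma\varepsilon^2}\Big(1+\frac{\sqrt\kappa\,\Delta}{r\varepsilon}\Big)+\frac{\log(1+\chi)}\gamma\right)$$

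*Markov transitions and $O(T\kappa\Lambda B^2/\varepsilon^2)$ evaluations of $(\phi,G)$.*

**Corollary 1.** *For a likelihood problem satisfying (H1)–(H3), the conclusions of Theorem 2 hold with*

$$\widetilde O\left(\frac{\kappa^{3/2}\,lB^3\Delta}{\gamma\varepsilon^3}+\frac{\kappa\,lB^2}{\gamma\varepsilon^2}\right)+O\left(\frac{\log(1+\chi)}\gamma\right)$$

*transitions. The choice $\epsilon_0=B$ gives $\kappa=2$.*

The smoothness constant $L$ and the confidence level $\delta$ enter this count only through logarithms. The warm start is paid for once.

The next result uses exactly the hypotheses of Anonymous (2027). It keeps the exponent four, but gives the stronger criterion and a nearly linear dependence on $l$.

**Corollary 2.** *Assume (2), (H1) and (H2), and suppose (H3) holds at every $\theta\in\Theta$. No Gibbs form or overlap is required. At each iteration, set $a=\theta_t$, restart the chain as in step 1, and use $g_t=\hat g(a)$. Take $K=T$, and replace $r/s$ by $1$ in $\Lambda$. Then the bounds on $\mathcal E$ in Theorem 2 hold with*

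$$O\Big(\frac T\gamma\Big(\frac{\kappa\Lambda B^2}{\varepsilon^2}+\log(1+\chi)\Big)\Big)$$

*transitions.*

For smooth energies, our sampling scheme can be combined with nested gradient differences, an idea used by Zhou et al. (2020) and Chen et al. (2026).

**Corollary 3.** *In Corollary 1, suppose also that $G(\cdot;z)$ is continuously differentiable and that $\|u^\top\nabla_\theta G(\theta;\cdot)u'\|_{L^4(\mu_\theta)}\le L_1$ for all $\theta\in\Theta$ and all unit $u,u'$. Put $\bar L=L+L_1+B^2$. A modification of the estimator preserves Corollary 1 and, with probability at least $1-\delta$, uses only*

$$\widetilde O\left(\frac{\kappa^{3/2}\,lB\bar L\Delta}{\varepsilon^3}+\frac{\kappa\,lB^2}{\varepsilon^2}\right)$$

*evaluations of $(\phi,G)$.*

## 5 A Matching Lower Bound

We use the following black-box model. An algorithm knows $\Theta$, $h$, $\nu$, $\phi$ and $G$, and may evaluate them anywhere at no cost. The base measure $\pi$ is unknown. In one transition, the algorithm chooses any $\theta\in\Theta$ and any state $z$, and receives a draw from $P_\theta(z,\cdot)$. Algorithm 1 belongs to this model.

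**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Fix $L,B,\Delta>0$, $\gamma\in(0,1]$ and $\varsigma\in\{-1,1\}$. Put $B_*=\min\{B,\sqrt L\}$ and $\Delta_*=\min\{\Delta,1\}$, and suppose that*

$$l\ge C\log(2+B_*/\varepsilon),\qquad \varepsilon\log l\le cB_*\Delta_*.$$

*Consider a randomized algorithm that makes at most $N$ transitions. Suppose that, on every likelihood problem with these parameters satisfying (H1)–(H3) with $\chi=2$, it outputs $\hat\theta$ with $\mathbb P(\mathcal R(\hat\theta)\le\varepsilon)\ge1/2$. Then*

$$N\ge\frac{c\,lB_*^3\Delta_*}{\gamma\,\varepsilon^3\log^3l}.$$

In this range of dimensions, the transition complexity for fixed $L,B,\Delta$ is therefore $\widetilde\Theta(l\gamma^{-1}\varepsilon^{-3})$. When $L\ge B^2$ and $\Delta\le1$, the bounds match in $B$ and $\Delta$ as well.

The proof, in Appendix D, hides a valley that runs against a background slope, as in Vavasis (1993) and Bubeck & Mikulincer (2020). Following the valley requires recovering a sequence of hidden vectors, in the spirit of Arjevani et al. (2023). A noiseless version of the resulting pointer game appears in *Finding Stationary Points in Fixed Dimension* (2027). The additional task here is to realize the landscape exactly as a log-partition function with a sub-exponential score.

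## 6 Conclusion

In maximum likelihood, a sub-exponential bound on the stochastic gradient already implies that MCMC samples can be reused over a fixed distance. This lowers the transition count of proximal Adam from order $\varepsilon^{-4}$ to the optimal $\widetilde\Theta(l\gamma^{-1}\varepsilon^{-3})$.

The results have limits. The exponent three requires overlap, and for gradient evaluations it also requires smooth energies. The algorithm uses known bounds on the problem parameters. The optimal dependence on $\Delta$ for $\Delta\gg1$ is left open.

## Appendix A: Definitions and Elementary Facts

Throughout, $C$ denotes an absolute constant that may change between occurrences.

### A.1 Markov chains

We write $|\lambda|$ for the mass of a finite measure, and $\|\cdot\|_{\rm TV}$ for half the variation norm. The adjoint of $P_y$ has the same norm as $P_y$ on mean-zero functions. Hence, for $\lambda\ll\mu_y$,

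$$\big\|\lambda P_y^n-|\lambda|\mu_y\big\|_{\rm TV}\le\frac{e^{-\gamma n}}2\Big\|\frac{d\lambda}{d\mu_y}-|\lambda|\Big\|_{L^2(\mu_y)}\le\frac{e^{-\gamma n}}2\Big\|\frac{d\lambda}{d\mu_y}\Big\|_{L^2(\mu_y)}.\tag{6}$$

Let $z_1,z_2,\dots$ be the recorded states of a stationary pool at $a$. Correlations at lag $j$ are at most $e^{-9j}$. Summing them gives, for mean-zero $F$,

$$\mathbb E\Big(\frac1n\sum_{j=1}^nF(z_j)\Big)^2\le\frac2n\,\mathbb E_aF^2.\tag{7}$$

### A.2 Sub-exponential bounds

Put $\bar G_\theta=G(\theta;\cdot)-\nabla f(\theta)$, and let $u$ be a unit vector. By (H2) and Jensen's inequality, $e^{|\langle\nabla f(\theta),u\rangle|/B}\le2$ and $\mathbb E_\theta e^{|\langle G,u\rangle|/(2B)}\le\sqrt2$. Expanding the exponential in (H2) gives $\mathbb E_\theta|\langle G,u\rangle|^n\le n!B^n$. Consequently,

$$\|\nabla f(\theta)\|\le B,\qquad \mathbb E_\theta e^{|\langle\bar G_\theta,u\rangle|/(2B)}\le2,\qquad \|\langle\bar G_\theta,u\rangle\|_{L^4(\mu_\theta)}\le4B.\tag{8}$$

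### A.3 Grids and centers

Projection is nonexpansive. Thus every $\theta\in\Theta$ satisfies $\|Q_a(\theta)-\theta\|\le s$ and $\|Q_a(\theta)-a\|\le\|\theta-a\|$. Let

$$\mathcal Y_a=\{Q_a(\theta):\theta\in\Theta,\ \|\theta-a\|\le r\}.$$

The cubes of side $s/\sqrt l$ centered at lattice points of norm at most $r$ lie in a ball of radius $r+s/2$. The unit ball has volume at most $(2\pi e/l)^{l/2}$, and $s\le r/2$. Hence $|\mathcal Y_a|\le(6r/s)^l=\Gamma$. Every query to the pool at $a$, and the next anchor, lie in $\mathcal Y_a$.

Any two $\sigma$-centers $x,x'$ satisfy $\|x-x'\|\le2\sigma$. To see this, take $u$ parallel to $x-x'$ and an index that is exceptional for neither center.

## Appendix B: Proofs of Results in Section 3

### B.1 Proof of Lemma 1

Fix $a,y\in\Theta$ with $\|y-a\|\le1/(12B)$. For $t\in[0,1]$, put $x_t=a+t(y-a)$, $\varrho_t=d\mu_{x_t}/d\pi$ and $\ell_t=\log\varrho_t$. By (4), $\dot\ell_t=\varsigma\langle\bar G_{x_t},y-a\rangle$. Thus (8) gives

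$$\int\varrho_te^{6|\dot\ell_t|}\,d\pi\le2.$$

Let $V_t=\int_0^t|\dot\ell_{t'}|\,dt'$. For a truncation level $A>0$, put

$$V^A=\min\{V_1,A\}=\int_0^1|\dot\ell_t|\mathbf 1_{\{V_t<A\}}\,dt,\qquad I=\mathbb E_ae^{3V^A}<\infty.$$

Jensen's inequality in $t$ gives

$$e^{3V^A}\le1+\int_0^1e^{3|\dot\ell_t|}\mathbf 1_{\{V_t<A\}}\,dt.$$

On $\{V_t<A\}$ we have $\varrho_0\le\varrho_te^{V^A}$, so $\varrho_0\le(\varrho_0e^{V^A})^{1/2}\varrho_t^{1/2}$. By Cauchy–Schwarz,

$$I\le1+\int_0^1\big(\mathbb E_ae^{V^A}\big)^{1/2}\Big(\int\varrho_te^{6|\dot\ell_t|}d\pi\Big)^{1/2}dt\le1+\sqrt{2I}.$$

This forces $I\le4$. Let $A\to\infty$ and use $\varrho_1/\varrho_0\le e^{V_1}$. ∎

### B.2 Proof of Lemma 2

The blocks form a stationary Markov chain. Let $\mathsf Q$ be its transition operator and $\Pi$ the projection onto constants.

For a mean-zero function $F$ of a block, let $\tilde F$ be its conditional expectation given the first state. Then $\mathsf QF$ equals $P_a^k\tilde F$ evaluated at the last state of the current block. Therefore $\|\mathsf Q^j-\Pi\|\le e^{-9}\le p_0$ for all $j\ge1$.

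Regard $\mathbf 1_A$ as a multiplication operator. Since $\|\mathbf 1_A\Pi\mathbf 1_A\|\le p_0$, we obtain $\|\mathbf 1_A\mathsf Q^j\mathbf 1_A\|\le2p_0$. Composing these operators shows that any prescribed $\Lambda$ blocks all lie in $A$ with probability at most $p_0(2p_0)^{\Lambda-1}$. A union bound gives

$$\binom M\Lambda(2p_0)^\Lambda\le(400ep_0)^\Lambda\le e^{-\Lambda}.\qquad∎$$

### B.3 Proof of Lemma 3

Let $w_y=d\mu_y/d\mu_a$. For any $F$,

$$\mathbb E_a[w_y^2F^2]=\mathbb E_y[w_yF^2]\le(\mathbb E_aw_y^3)^{1/2}\|F\|_{L^4(\mu_y)}^2\le2\|F\|_{L^4(\mu_y)}^2.\tag{9}$$

Let $U_y$ and $W_y$ be the averages of $w_y\bar G_y$ and $w_y$ over block $i$. Their means are $0$ and $1$. The normalizing constants cancel, so

$$e_i:=X_i(y)-\nabla f(y)=U_y/W_y.$$

By (7)–(9), $\mathbb E\langle U_y,u\rangle^2\le64B^2/b$ for every unit $u$. Hence $\mathbb E\|U_y\|^2\le64lB^2/b$. Also $\operatorname{Var}_a(w_y)\le4^{2/3}-1\le2$, so $\mathbb P(W_y<1/2)\le16/b$. Each of the events

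$$\{|\langle e_i,u\rangle|>\eta/8\},\qquad\{\|e_i\|>\sqrt l\,\eta/8\}$$

therefore has probability at most $16/b+2^{14}B^2/(b\eta^2)\le p_0$.

Take a $(1/\sqrt l)$-net of the unit sphere with at most $(3\sqrt l)^l$ points. Apply Lemma 2 to the first event for each $u$ in the net, and to the second event. Except with probability $2(3\sqrt l)^le^{-\Lambda}$, each of these events occurs for fewer than $\Lambda$ blocks.

For any unit $u$, approximation by a net point then gives $|\langle e_i,u\rangle|\le\eta/4$ for all but $2\Lambda=M/100$ indices. Thus $\nabla f(y)$ is an $(\eta/4)$-center, and the selected center is within $\eta/2$ of it. By (8), the final projection does not increase this distance. ∎

### B.4 Proof of Lemma 4

Each $a_j$ takes finitely many values. By (H3) and (6), $\delta_1\le e^{-2\Lambda}$.

Let $\zeta_j'$ be the last state of pool $j$. Define

$$p_a=\mathbb P(a_j=a),\qquad\lambda_{a,y}=\mathbb P(a_j=a,\ a_{j+1}=y,\ \zeta'_j\in\cdot),\qquad\lambda_a=\sum_{y\in\mathcal Y_a}\lambda_{a,y}.$$

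Since $P_a$ preserves $\mu_a$, we have $\sum_a\|\lambda_a-p_a\mu_a\|_{\rm TV}\le\delta_j$.

Let $\varphi_a\in[0,1]$ be the density of $\lambda_a\wedge p_a\mu_a$ with respect to $\lambda_a$. Split $\lambda_{a,y}=\lambda'_{a,y}+\lambda''_{a,y}$, where $\lambda'_{a,y}=\varphi_a\lambda_{a,y}$. Then

$$\lambda'_{a,y}\le p_a\mu_a,\qquad\sum_{a,y}|\lambda''_{a,y}|\le\delta_j.$$

By (5) with $a$ and $y$ exchanged, $\|d\lambda'_{a,y}/d\mu_y\|_{L^2(\mu_y)}\le2p_a$.

The next anchor is chosen before its burn-in begins. Hence $\mathbb P(a_{j+1}=y,\zeta_{j+1}\in\cdot)=\sum_a\lambda_{a,y}P_y^{n_b}$. Apply (6) to each $\lambda'_{a,y}$, and bound the contribution of $\lambda''_{a,y}$ by its mass:

$$\delta_{j+1}\le\sum_a\sum_{y\in\mathcal Y_a}\big(|\lambda''_{a,y}|+p_ae^{-2\Lambda}\big)\le\delta_j+\Gamma e^{-2\Lambda}.\qquad∎$$

### B.5 Proof of Theorem 1

Call a pool at $a$ *bad* if $\|\hat g(y)-\nabla f(y)\|>\eta/2$ for some $y\in\mathcal Y_a$. This property depends only on the anchor and the pool. By Lemma 3, a stationary pool is bad with probability at most

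$$2\Gamma(3\sqrt l)^le^{-\Lambda}\le\delta/(2K).$$

Pool $j$ is generated from $(a_j,\zeta_j)$ by the kernel $P_{a_j}$, so it is bad with probability at most $\delta/(2K)+\delta_j$. By Lemma 4, $\sum_j\delta_j\le K^2\Gamma e^{-2\Lambda}\le\delta/2$.

With probability at least $1-\delta$, no pool is bad. In that case $\|g_t-\nabla f(\theta_t)\|\le\eta/2+Ls\le\eta$ for every $t$. ∎

## Appendix C: Proofs of Results in Section 4

### C.1 A path-length lemma

The following statement is deterministic.

**Lemma C.1.** *Let $\bar\varepsilon>0$ and $\bar\eta=\bar\varepsilon/(10\sqrt\kappa)$. Suppose that $\|g_t\|\le B$ and $\|g_t-\nabla f(\theta_t)\|\le\bar\eta$ for all $t<n$. Then $\mathcal R(\theta_{t+1})\le c_t+\bar\eta$ for all $t<n$. If also $c_t>\bar\varepsilon/2$ for all $t<n$, then*

$$n\le\frac{50\kappa L\Delta}{\beta\bar\varepsilon^2},\qquad S_n:=\sum_{t<n}\|d_t\|\le\frac{5\sqrt\kappa\Delta}{\bar\varepsilon}.$$

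*Proof.* The bound on $g_t$ gives $\epsilon_0I\preceq D_t\preceq\kappa\epsilon_0I$. Induction on the momentum recursion gives

$$\|m_t-\nabla f(\theta_t)\|\le\bar\eta+(1-\beta)q_{t-1},\qquad\|m_t-\nabla f(\theta_{t+1})\|\le\bar\eta+q_t.\tag{10}$$

Optimality in step 6 says that $\mathcal G_t-m_t\in\partial(h+\iota_\Theta)(\theta_{t+1})$. Together with (10), this proves the residual bound.

The subgradient inequality at $\theta_{t+1}$, smoothness of $f$, and (10) yield

$$\begin{aligned}\Phi(\theta_{t+1})-\Phi(\theta_t)&\le-\frac{\|d_t\|_{D_t}^2}\alpha+\langle\nabla f(\theta_t)-m_t,d_t\rangle+\frac L2\|d_t\|^2\\&\le-\frac{\|d_t\|_{D_t}^2}\alpha+(\bar\eta+q_t)\|d_t\|.\end{aligned}\tag{11}$$

Put $E=\alpha^{-1}\sum_{t<n}\|d_t\|_{D_t}^2$. The choice of $\alpha$ and Young's convolution inequality give

$$\sum_{t<n}\|d_t\|^2\le\frac{\beta E}{4L},\qquad\sum_{t<n}q_t^2\le\frac{L^2}{\beta^2}\sum_{t<n}\|d_t\|^2\le\frac{LE}{4\beta},\qquad\sum_{t<n}\|\mathcal G_t\|^2\le\frac{4\kappa LE}\beta.$$

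Hence $\sum_{t<n}q_t\|d_t\|\le E/4$. Summing (11) gives $\frac34E\le\Delta+\bar\eta S_n$.

If every $c_t$ exceeds $\bar\varepsilon/2$, then

$$\frac{\sqrt n\,\bar\varepsilon}2\le\Big(\sum_{t<n}c_t^2\Big)^{1/2}\le\frac52\sqrt{\frac{\kappa LE}\beta},\qquad S_n\le\sqrt{\frac{n\beta E}{4L}}\le\frac{5\sqrt\kappa E}{2\bar\varepsilon}.$$

Thus $\bar\eta S_n\le E/4$, and so $E\le2\Delta$. Substituting this in the last display proves both bounds. ∎

### C.2 Proof of Theorem 2 and Corollary 1

Suppose all gradient errors are at most $\bar\varepsilon/(10\sqrt\kappa)$ for some $\bar\varepsilon\ge\varepsilon$. We claim that $c_R\le\bar\varepsilon/2$.

Otherwise all $n$ completed iterations have $c_t>\bar\varepsilon/2$, and none of the three ways of stopping is possible.

- The test in step 7 has failed at every iteration.
- Lemma C.1 gives $n<T$, so the iteration limit has not been reached.
- The distance between the iterate and the anchor starts at zero. Iteration $t$ increases it by at most $\|d_t\|$, and each anchor move decreases it by at least $r-s\ge r/2$. The number of moves requested is therefore at most $\lfloor2S_n/r\rfloor\le K-1$. So the pool limit has not caused a stop.

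This proves the claim. Lemma C.1 now gives $\mathcal E\le\bar\varepsilon/2+\bar\varepsilon/(10\sqrt\kappa)\le3\bar\varepsilon/5$.

On the event of Theorem 1, take $\bar\varepsilon=\varepsilon$. On every sample path the errors are at most $2B$, so we may always take $\bar\varepsilon=20\sqrt\kappa B$. This proves both bounds on $\mathcal E$, and hence $\mathbb E[\mathcal E^2]\le\varepsilon^2+144\kappa B^2\delta$.

There are at most $\lceil\gamma^{-1}\log(1+\chi)\rceil+K(n_b+kMb)$ transitions. Each iteration makes $O(Mb)$ evaluations. Substituting the parameters proves Theorem 2. Corollary 1 follows from Lemma 1 and $\Lambda=\widetilde O(l)$. ∎

### C.3 Proof of Corollary 2

Condition on the history before iteration $t$. By (6), the new pool is within total variation distance $e^{-2\Lambda}$ of a stationary pool. Lemma 3 applies with $y=a$, where all weights equal one. The error therefore exceeds $\eta$ with probability at most

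$$e^{-2\Lambda}+2(3\sqrt l)^le^{-\Lambda}\le\delta/T.$$

Take a union bound over $t$ and repeat the argument of C.2 without the pool limit. Each iteration costs at most $\lceil\gamma^{-1}\log(1+\chi)\rceil+n_b+kMb$ transitions. ∎

### C.4 Proof of Corollary 3

**Differences.** Let $y,y'\in\Theta$ lie within $r$ of $a$, and put $\rho=\|y-y'\|$. Along the segment $x_t=y+t(y'-y)$,

$$\frac d{dt}w_{x_t}=\varsigma w_{x_t}\langle\bar G_{x_t},y'-y\rangle.$$

For unit $u$ and almost every $t$, the derivative of $\langle\bar G_{x_t},u\rangle$ has $L^4(\mu_{x_t})$ norm at most $(L+L_1)\rho$. By (8), a product of two unit projections of $\bar G_{x_t}$ has $L^4(\mu_{x_t})$ norm at most $CB^2$. Integrating in $t$ and using (9), we obtain

$$\|w_y-w_{y'}\|_{L^2(\mu_a)}\le CB\rho,\qquad\|\langle w_y\bar G_y-w_{y'}\bar G_{y'},u\rangle\|_{L^2(\mu_a)}\le C\bar L\rho.$$

Compute $X_i(y)-X_i(y')$ from only the first $b'$ states of a stationary block. Its error as an estimate of $\nabla f(y)-\nabla f(y')$ is

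$$\frac{U_y-U_{y'}}{W_y}+\frac{U_{y'}(W_{y'}-W_y)}{W_yW_{y'}}.$$

Let $b'\ge C$. By (7) and Chebyshev's inequality, with probability at least $1-p_0$ both $W_y$ and $W_{y'}$ are at least $1/2$ and the projection of this error on $u$ has size at most $C\bar L\rho/\sqrt{b'}$. The same holds for its norm, with an extra factor $\sqrt l$.

The net argument of B.3 now applies. If $b'\ge C(1+\bar L^2\rho^2/\sigma^2)$, then the true difference is a $\sigma$-center of the block differences, except with probability $2(3\sqrt l)^le^{-\Lambda}$.

**The estimator.** Replace $s$ by $\eta/(24\bar L)$, which is at most $r/2$. Put $r_j=2^{-j}B/\bar L$, and let $J$ be the first index with $r_J\le s$. Then $2^J\le48B/\eta$.

At iteration $t$, for $0\le j\le J$, let $t_j$ be the first iteration that uses the current pool and satisfies $\lfloor S_{t_j}/r_j\rfloor=\lfloor S_t/r_j\rfloor$. Set $y_j=Q_a(\theta_{t_j})$. Then $t_0\le\dots\le t_J\le t$, and

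$$\|y_j-y_{j-1}\|\le r_{j-1}+2s\le6r_j,\qquad\|y_J-\theta_t\|\le2s.$$

For $j\ge1$, put

$$\sigma_j=2^{-j/4}\eta/50,\qquad b_j=\big\lceil C(1+2^{-3j/2}B^2/\eta^2)\big\rceil.$$

Estimate $\nabla f(y_j)-\nabla f(y_{j-1})$ by a $\sigma_j$-center of the block differences computed from $b_j$ states, or by zero if there is none. Add these estimates to $\hat g(y_0)$ and project onto the ball of radius $B$. This defines $g_t$.

Enlarge $b$ by a constant factor so that $b\ge b_j$ for all $j$, and put $b_0=b$. Replace $\Lambda$ by $2\Lambda+\lceil\log(J+1)\rceil$. The proof of Theorem 1, with a union bound over grid pairs and levels, shows that with probability at least $1-\delta$ every error is at most

$$\eta/2+2\sum_{j\ge1}\sigma_j+2Ls\le\eta.$$

The argument of C.2 therefore applies unchanged.

**Cost.** On this event, every iteration executed has $S_t\le S:=5\sqrt\kappa\Delta/\varepsilon$. Level $j$ is recomputed only when $t_j$ changes, which happens at most $K+S/r_j$ times. The number of evaluations is at most

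$$CM\sum_{j=0}^J\Big(K+\frac S{r_j}\Big)b_j\le C\Lambda\,\frac{KB^2+SB\bar L}{\eta^2}.$$

Finally, use $K\le1+120\sqrt\kappa B\Delta/\varepsilon$ and $B^2\le\bar L$. ∎

## Appendix D: Proof of Theorem 3

Notation introduced in this appendix is local to it. We construct an instance with $f_0=h=0$ at unit scale, and rescale it in D.4.

Let $d=\lfloor(l-1)/2\rfloor$. Take a signal size $0<\xi\le\Delta_*/32$ such that $d\ge C\log(1/\xi)$, and put

$$J=\lfloor\Delta_*/(16\xi)\rfloor,\qquad m=\lceil e^{d/16}\rceil,\qquad n=\lfloor d/(32\xi^2)\rfloor.$$

For large enough $C$,

$$Jm\le e^{d/8},\qquad J^2n/m+J\sqrt n\,m^{-1/4}\le1/10.\tag{12}$$

### D.1 The landscape

For a unit vector $v\in\mathbb R^d$, the spherical cap $\{u:\langle u,v\rangle>1/2\}$ has normalized measure at most $e^{-d/8}$. A maximal set of unit vectors with pairwise inner products at most $1/2$ therefore has at least $e^{d/8}$ elements. Choose disjoint subsets $V_1,\dots,V_J$ of such a set, each of size $m$. Add a formal label $o$, and put $V_0=\{o\}$. These sets of *labels* are public. The hidden *keys* $u_j\in V_j$ are independent and uniform.

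Write $\theta=(x,y^0,y^1)$. Let $\Theta$ be defined by $0\le x\le J$ and $\|y^0\|,\|y^1\|\le1$, and take $\theta_0=0$. If $l$ is even, add one unused coordinate.

For $v\in V_j$ with $j\ge1$, put $a_v=\langle v,y^{j\bmod2}\rangle$. Put $a_o\equiv1$, and abbreviate $a_j=a_{u_j}$. Distinct vector labels satisfy $\|v+v'\|\le\sqrt3<1.8$. Hence at most one label attached to each of $y^0,y^1$ has $a_v>0.9$. Counting $o$, at most three labels have $a_v>0.9$.

Fix a smooth function $\sigma$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and has positive derivative on $(0,1)$. Define

$$\sigma_i(a)=\sigma(50(a-0.9)-i),\qquad \psi(x)=\sigma(3x-1),$$

$$\omega(x)=\sigma(3x)\sigma(3-3x),\qquad g(a)=\xi+\sin(\xi a).$$

The functions $\sigma_0,\sigma_1,\sigma_2$ rise from $0$ to $1$ on $[0.90,0.92]$, $[0.92,0.94]$ and $[0.94,0.96]$, respectively. On $[-1,1]$ we have $0\le g\le2\xi$ and $g'\ge\xi/2$.

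Let $c_0=1/(16\|\omega'\|_\infty)\le1/48$. For $0\le j\le J$, define

$$\begin{aligned}H_j={}&(\tfrac18+2\xi x)\,[\psi(x-j+1)-\psi(x-j)]\,\sigma_2(a_j)\\&+c_0\sigma_1(a_j)\,[\omega(x-j+1)g(a_{j-1})+\omega(x-j)g(a_{j+1})],\end{aligned}$$

omitting the terms that involve $a_{-1}$ or $a_{J+1}$. Set

$$H=-\xi x+\sum_{j=0}^JH_j,\qquad Z=8-\varsigma H,\qquad f=\varsigma\log Z.$$

On the strip $j\le x\le j+1$, with $\psi$ and $\omega$ evaluated at $x-j$,

$$\begin{aligned}H={}&-\xi x+(\tfrac18+2\xi x)\,[(1-\psi)\sigma_2(a_j)+\psi\,\sigma_2(a_{j+1})]\\&+c_0\omega\,[\sigma_1(a_j)g(a_{j+1})+\sigma_1(a_{j+1})g(a_j)].\end{aligned}\tag{13}$$

It follows that $7\le Z\le9$, $\nabla f=-\nabla H/Z$ and $\|\nabla^2f\|\le C$. Since $H(0)=1/8$ and $H\le1/8+2\xi J$, we also have $f(0)-\inf_\Theta f\le\xi J\le\Delta$.

**Lemma D.1.** *There is an absolute constant $c_1>0$ such that $\mathcal R(\theta)\le c_1\xi$ implies $a_J>0.9$.*

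*Proof.* Choose a strip $[j,j+1]$ containing $x$. The hypothesis gives

$$\langle\nabla H(\theta),\theta'-\theta\rangle\le9c_1\xi\|\theta'-\theta\|\qquad\text{for all }\theta'\in\Theta.$$

Varying $x$ shows that

$$\partial_xH\le9c_1\xi\quad\text{if }x<J,\qquad\partial_xH\ge-9c_1\xi\quad\text{if }x>0.\tag{14}$$

For $i\in\{j,j+1\}$, replacing $y^{i\bmod2}$ by $u_i$ shows that

$$(1-a_i)\,\partial_{a_i}H\le18c_1\xi.\tag{15}$$

For $i=0$ this holds trivially. Every term of (13) is nondecreasing in $a_j$ and $a_{j+1}$. We take $c_1$ small and distinguish two cases.

*Case 1: $x-j\in[1/3,2/3]$.* Here $\omega=1$ and $\omega'=0$. If $\sigma_2(a_j)=\sigma_2(a_{j+1})=0$, then $\partial_xH=-\xi$, contrary to (14).

Otherwise one of $a_j,a_{j+1}$ exceeds $0.94$, so $\sigma_1$ equals one there. The partial derivative of $H$ in the other variable is then at least $c_0\xi/2$. By (15), that other variable is at least $1-36c_1/c_0\ge0.96$. Exchanging the roles shows that both are at least $0.96$. Then $\partial_xH=\xi$, again contrary to (14).

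*Case 2: $x-j\notin[1/3,2/3]$.* Let $i$ be the integer nearest to $x$. By (13) and the choice of $c_0$,

$$\big|\partial_xH-\xi(2\sigma_2(a_i)-1)\big|\le\xi/4.$$

If $\sigma_2(a_i)\in[1/4,3/4]$, then $(1-a_i)\partial_{a_i}H\ge0.04\,\sigma_2'(a_i)/8$. This is bounded below by a positive absolute constant, contrary to (15).

If $\sigma_2(a_i)<1/4$, then $i\ne0$, so $x>0$. Also $\partial_xH\le-\xi/4$, contrary to (14).

Thus $\sigma_2(a_i)>3/4$ and $\partial_xH\ge\xi/4$. By (14), $x=J$. Hence $i=J$ and $a_J>0.9$. ∎

### D.2 Realization as a likelihood problem

A *card* for a label $v$ is blank if $v$ is not a key. A card for $u_j$ consists of $u_{j-1}$ and a fresh vector $\zeta\sim N(\xi u_{j+1},I_d)$. The predecessor is omitted for $j=0$, and we put $u_{J+1}=0$.

The states are a symbol $*$ and all possible pairs of a label and a card. The base measure $\pi$ gives mass one to $*$. It also gives mass one to each label, distributed according to the law of that label's card. Define

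$$p(a)=\exp\big(1-(d+1)^{1-\sigma_0(a)}\big).$$

Then $p=e^{-d}$ for $a\le0.9$, $p=1$ for $a\ge0.92$, and

$$|p'/p|\le C\log l\cdot\log(e/p).\tag{16}$$

By (12), $\sum_vp(a_v)\le3+e^{d/8-d}\le4$.

For a label $v\in V_j$ with a nonblank card, define $\hat H$ by the formula for $H_j$ with three substitutions:

- Use $v$ in place of $u_j$.
- Use the predecessor on the card in place of $u_{j-1}$.
- Replace $\sin(\xi a_{j+1})$ by $e^{\|y\|^2/2}\sin\langle\zeta,y\rangle$, where $y=y^{(j+1)\bmod2}$.

For the card of a key $u_j$, the Gaussian characteristic function gives $\mathbb E_\zeta\hat H=H_j$. Moreover $|\hat H|\le1/4+3c_0<1/2$. Both $\hat H$ and its gradient vanish when $a_v\le0.92$. Now set

$$e^{\phi_\theta(*)}=8+\varsigma\xi x-\sum_vp(a_v),$$

$$e^{\phi_\theta(v,\,{\rm blank})}=p(a_v),\qquad e^{\phi_\theta(v,\,{\rm card})}=p(a_v)-\varsigma\hat H.$$

The first weight is at least $3$. The others lie between $p(a_v)/2$ and $3p(a_v)/2$. The integral of the weights against $\pi$ is exactly $Z$. As a function of $\theta$ and the state, $\phi$ is the same for every choice of keys. We take $G=\varsigma\nabla_\theta\phi$, and differentiation under the integral gives (2).

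To check (H2), fix a unit direction $u$. We bound the contributions to $\mathbb E_\theta\exp(|\partial_u\phi|/(C\log l))$ for a large constant $C$.

- At $*$, (16) gives $|\partial_u\phi|=O(\log l)$, because at most three terms of the sum have nonzero derivative.
- Labels with $a_v\le0.9$ have $\partial_u\phi=0$, and together contribute at most one.
- A label with $0.9<a_v\le0.92$ has probability at most $p(a_v)$. By (16), its integrand is at most $e/p(a_v)$.
- A label with $a_v>0.92$ and a blank card has $\partial_u\phi=0$. With a nonblank card, $|\partial_u\phi|=O(1+|\langle\zeta,u'\rangle|)$ for a fixed vector $u'$ with $\|u'\|\le1$. Since $d\mu_\theta/d\pi\le1$ there, the contribution is bounded by a Gaussian exponential moment.

At most three labels fall under the last two cases. The expectation is therefore bounded by an absolute constant. By Jensen's inequality, enlarging $C$ makes it at most $2$. Thus (H2) holds with constant $C\log l$.

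Finally, take

$$P_\theta(z,\cdot)=(1-\gamma)\delta_z+\gamma\mu_\theta,\qquad\nu=\delta_*.$$

Then (H1) holds. Since $\mu_\theta(*)\ge1/3$, (H3) holds with $\chi=2$, in fact at every $\theta$.

### D.3 Finding the last key

Consider the game in which a player repeatedly requests a label and receives a card for it.

**Lemma D.2.** *Any player requests $u_J$ within $Jn$ requests with probability at most $1/10$.*

*Proof.* Fix the player's random seed. Let $\tau_0=0$, and let $\tau_j$ be the first time after $\tau_{j-1}$ at which $u_j$ is requested. Modify the game so that, for $j\ge1$, a request for $u_j$ at a time at most $\tau_{j-1}$ receives a blank. Call such a request *premature*.

In the modified game, the requests up to and including time $\tau_{j-1}$ are independent of $u_j$. The probability of a premature request among the first $Jn$ requests is therefore at most $J\cdot Jn/m$. In the absence of one, the two games agree.

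Next we bound the probability that $\tau_j\le\tau_{j-1}+n<\infty$ in the modified game. Condition on $u_0,\dots,u_{j-1}$ and on the entire sequences of cards for $u_0,\dots,u_{j-2}$. This determines $\tau_{j-1}$ and leaves $u_j$ uniform. Let $\zeta_1,\dots,\zeta_n$ be the first $n$ Gaussian vectors on the cards of $u_{j-1}$.

Let $\mathcal L$ be the list of the $n$ requests after time $\tau_{j-1}$ that the player would make if all labels in $V_j\cup\dots\cup V_J$ were blank. Under our conditioning, $\mathcal L$ is a function of $\zeta_1,\dots,\zeta_n$. The event in question implies $u_j\in\mathcal L$.

If the $\zeta_i$ were standard Gaussian and independent of $u_j$, this would have probability at most $n/m$. The likelihood ratio of the true joint law against that law has second moment $e^{n\xi^2}\le\sqrt m$. Cauchy–Schwarz bounds the true probability by $\sqrt n\,m^{-1/4}$.

If none of these $J$ events occurs, then $\tau_J>Jn$. A union bound and (12) complete the proof. ∎

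### D.4 Completion of the proof

A player can draw from $\mu_\theta$ by rejection sampling. First propose $*$ or a label $v$, with probabilities proportional to the public weights $2e^{\phi_\theta(*)}$ and $2p(a_v)$. If a label is proposed, request its card. Accept the resulting state with probability $e^{\phi_\theta}$ divided by the proposal weight. This probability lies in $[1/4,3/4]$, so one draw costs at most four requests in expectation.

A transition needs such a draw only with probability $\gamma$. An algorithm making at most $N$ transitions can thus be simulated with at most $4\gamma N$ requests in expectation.

Suppose its output has residual at most $c_1\xi$. By Lemma D.1, $u_J$ is then the unique $v\in V_J$ with $a_v>0.9$, and one more request finds it. If the algorithm succeeds with probability at least $1/2$ for every choice of keys, Lemma D.2 and Markov's inequality give

$$\frac12\le\frac1{10}+\frac{4\gamma N}{Jn}.$$

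Consequently,

$$N\ge\frac{Jn}{10\gamma}\ge\frac{l\Delta_*}{C\gamma\xi^3}.\tag{17}$$

It remains to rescale. Put $\lambda=B_*/(C_1\log l)$ for a large absolute constant $C_1$. Replace $\phi_\theta$ by $\phi_{\lambda\theta}$ and $\Theta$ by $\Theta/\lambda$. The new likelihood problem satisfies (H2) with constant $C\lambda\log l\le B$, and its gradient has Lipschitz constant $C\lambda^2\le L$. The initial gap, $\gamma$ and $\chi$ are unchanged, while residuals are multiplied by $\lambda$.

Choose $\xi=\varepsilon/(c_1\lambda)$. The hypotheses of Theorem 3 ensure that $\xi\le\Delta_*/32$ and $d\ge C\log(1/\xi)$. Substituting in (17) gives

$$N\ge\frac{c\,lB_*^3\Delta_*}{\gamma\,\varepsilon^3\log^3l}.\qquad∎$$
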